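\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{\LARGE \bf Small-Noise Failure Exponents of Data-enabled Policy Optimization for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In simulations of the data-driven linear quadratic regulator (LQR), regularized direct designs stabilize the plant more often than certainty equivalence. We quantify this advantage in the small-noise limit. The plant is controllable, with $n$ states and $m$ inputs. A fixed number $T\geq n+m$ of samples comes from $N$ experiments with Gaussian initial states, Gaussian inputs, and Gaussian process noise of known level $\sigma\to0$. On every such plant, certainty equivalence fails to stabilize with probability of order $\sigma^{T-n-m+1}$. We modify data-enabled policy optimization (DeePO) by switching on its robustness regularizer only for poorly conditioned data, so that it agrees with certainty equivalence with probability tending to one. If $N\geq n+2m-3$, this design fails with probability of order $\sigma^{T-n}$. On suitable compact sets of plants, no method that returns a linear time-invariant controller has a better worst-case order, and the same design attains the minimax exponent of the whole tail of the excess cost. For $m\geq2$ and any $N$, including a single trajectory, its failure probability is at most $O(\sigma\log(1/\sigma))$ times that of certainty equivalence.
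\end{abstract}

\section{Introduction}

The linear quadratic regulator (LQR) is the usual test of a data-driven control method. An \textit{indirect} method fits a model and designs for it, most simply by certainty equivalence (CE), which treats the least-squares model as exact. A \textit{direct} method optimizes over a parameterization of the closed loop by the data~\cite{formulas}. Which one to prefer is still debated, and a recent study observes that comparisons tend to end with ``it depends''~\cite{he}.

The data-enabled policy optimization (DeePO) of Zhao, D\"orfler and You~\cite{deepo} solves the direct problem by gradient descent from one small batch of data, and it has since been extended to adaptive control~\cite{adaptive}. For noisy data, it relies on a regularizer of De Persis and Tesi~\cite{low}. The benefit of this and related regularizers is usually reported as the percentage of simulated batches that give a stabilizing controller~\cite{low,role,ce,covreg,tikhonov}. The regularizer also biases the gain, which is read in~\cite{deepo} as a trade-off between robustness and performance.

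Existing theory does not measure this benefit. The guarantees in~\cite{low,ce} are sufficient conditions on the signal-to-noise ratio, and do not say how often a design fails. Robust synthesis~\cite{dean} and CE~\cite{mania} have been analyzed for long data records, where CE is already efficient~\cite{task}. The lower bounds in~\cite{he} concern a quadratic surrogate of the excess cost. Those in~\cite{hard,zeng} show that some plants need exponentially many samples. For a given plant and a small batch, a basic question remains: how unlikely can failure be made, and at what price in performance?

This paper studies that question for $T\geq n+m$ samples from $N$ random experiments on a controllable plant, with $T$ fixed and noise level $\sigma\to0$. If $N\geq n+2m-3$, the probability of not stabilizing the plant has the following exact orders.
\begin{center}
\begin{tabular}{ll}
\hline
Design & Failure probability\\
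\hline
Certainty equivalence & $\sigma^{T-n-m+1}$\\
DeePO, weight $\gamma\in[\sigma^2,1]$ & $\sigma^{T-n}\gamma^{-(m-1)/2}$\\
DeePO, switched weight & $\sigma^{T-n}$\\
Best design (minimax) & $\sigma^{T-n}$\\
\hline
\end{tabular}
\end{center}
The first three rows hold at every controllable plant. The last is a worst case over neighborhoods of two suitable plants, and covers every method that returns a linear time-invariant (LTI) controller. Thus regularization is worth exactly $m-1$ samples in the exponent, and no method gains more. A weight fixed in advance reaches the optimal order only if it stays bounded away from zero. The switched design reaches it while returning the CE gain on almost all batches. Under the same condition on $N$, it also attains the minimax exponent at every level of the excess cost.

The first row and all lower bounds hold for every $N$. For $m\geq2$ the switched design beats CE for every $N$, by a factor $O(\sigma\log(1/\sigma))$. This determines the optimal exponent for two inputs even from a single trajectory. For $m\geq3$ and few experiments, our upper and lower exponents do not match.

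The mechanism is geometric. CE can fail whenever some direction of the input-state space is excited at the noise level. A regularized controller keeps the closed loop orthogonal to that direction, which is possible unless the direction is close to a set of codimension $m-1$. The noise-free counterpart is the observation of van Waarde et al.~\cite{informativity} that stabilization needs less informative data than identification. The main technical step is a sharp tail bound on the cost of avoiding a random direction. Measuring reliability by a small-noise exponent is an idea we borrow from the diversity order of fading channels~\cite{zhengtse}.

Section~\ref{sec:prob} formulates the problem. Section~\ref{sec:upper} proves the upper bounds, and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} We write $\|\cdot\|$ for the Euclidean or spectral norm, $\rho(\cdot)$ for the spectral radius, $\dagger$ for the pseudoinverse, and $\vol$ for Lebesgue measure. For transfer matrices, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ are the $\mathcal H_2$ and $\mathcal H_\infty$ norms. Positive constants $c,C$ may change from line to line. They may depend on the plant, the cost weights and the experiment lengths, but not on $\sigma$, $\gamma$ or the cost level $\tau$. We write $a\asymp b$ if $cb\leq a\leq Cb$.

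\section{Problem Formulation}\label{sec:prob}

\subsection{The LQR problem and the data}
Let $d=m+n$, $\theta=[B~~A]\in\Rn^{n\times d}$ and $z=[u;x]\in\Rn^d$. The matrices $E=[0~~I_n]$ and $E_u=[I_m~~0]$ select the state and the input. The plant is
$$
x(k+1)=\theta z(k),
$$
with $(A,B)$ controllable. Let $H=\operatorname{diag}(R,Q)\succ0$. The cost of a controller $\cK$ is
$$
J_\theta(\cK)=\mathbb E\sum_{k\geq0}z(k)^\top Hz(k),\qquad \mathbb E[x(0)x(0)^\top]=I_n .
$$
A controller is a static gain or, more generally, a real proper finite-dimensional LTI state feedback started at rest. It \textit{fails} if it is not internally stabilizing, and its cost is then $+\infty$. Let $K^*(\theta)$ be the optimal gain and $J^*_\theta$ its cost. The \textit{excess cost} is $\cE_\theta(\cK)=J_\theta(\cK)-J^*_\theta$.

The data come from $N\geq1$ experiments of fixed positive lengths, whose sum is $T\geq d$. In each of them,
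$$
x(k+1)=\theta z(k)+\sigma w(k),\qquad 0<\sigma<1,
$$
and all initial states, inputs and noise vectors are independent standard Gaussian vectors. The case $N=T$ gives independent Gaussian columns, as in the simulations of~\cite{deepo}. The case $N=1$ is a single trajectory. Collecting the transitions as columns gives
$$
D=\begin{bmatrix}U_-\\X_-\end{bmatrix}\in\Rn^{d\times T},\qquad X_+=\theta D+\sigma W .
$$
We write $s\leq s'$ for the two smallest of the $d$ singular values of $D$, and $\xi$ for the vector of all initial states and inputs. The matrix $D$ is linear in $(\xi,W)$. We fix $C_0\geq1$ such that
$$
\Lambda:=C_0(1+\|(\xi,W)\|)\geq\max\{\|D\|,\|W\|\}.
$$
A \textit{design} is a measurable map from the data to controllers, and it may depend on $\sigma$. Returning no controller counts as a failure. The exponent that will describe CE is
$$
\nu:=T-n-m+1\geq1 .
$$

\subsection{Regularized direct data-driven formulation}
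Following~\cite{formulas,deepo}, write the gain as $K=U_-G$, and let $\Sigma_G$ solve $\Sigma_G=I_n+X_+G\Sigma_GG^\top X_+^\top$. For $\gamma\geq0$, consider
\begin{equation}\label{prob:reg}
\begin{aligned}
&\mathop{\text{minimize}}_G~\Tr\{(Q+G^\top U_-^\top RU_-G+\gamma G^\top G)\Sigma_G\}\\
&\text{subject to}~X_-G=I_n,~\rho(X_+G)<1,~G=D^\dagger DG,
\end{aligned}
\end{equation}
and denote the resulting gain by $K_\gamma$. The term in $\gamma$ is the robustness regularizer. The last constraint is the certainty-equivalence regularizer of~\cite{role,deepo} with infinite weight. Without such a term, the noisy problem degenerates~\cite{sensitivity}. Our results concern the minimizer of \eqref{prob:reg}, however it is computed.

Lemma~\ref{lem:main} below implies that $D$ has rank $d$ almost surely. Put
$$
\hat\theta=X_+D^\dagger,\qquad\Omega=(DD^\top)^{-1}.
$$
The constraints give $G=D^\dagger[K;I_n]$. Hence, as is known~\cite{ce,covreg}, $K_\gamma$ is the LQR gain of the least-squares model $\hat\theta$ for the stage weight $H+\gamma\Omega$. In particular, $K_0$ is the CE gain. What regularization adds is the information in $\Omega$ about which directions were excited.

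The \textit{switched design} is
\begin{equation}\label{equ:switch}
\hat K=\begin{cases}K_0,&s>h,\\K_1,&s\leq h,\end{cases}\qquad h:=\sigma\log(1/\sigma).
\end{equation}

\section{Reliability of regularized DeePO}\label{sec:upper}
We first control the performance of $K_\gamma$ by a single function $\mu$ of the data. We then bound the tail of $\mu$ and deduce the upper bounds. The constants in this section are uniform over compact sets of controllable plants on which $\operatorname{rank}B$ is constant.

\subsection{A deterministic guarantee}
Let $\cR(\theta)$ be the set of $d\times n$ functions $\Phi(\lambda)$ that are analytic near $\{|\lambda|\geq1\}\cup\{\infty\}$, vanish at $\infty$, and satisfy
$$
(\lambda E-\theta)\Phi(\lambda)=I_n .
$$
The \textit{response} $\Phi=[\cK;I_n](\lambda I_n-A-B\cK)^{-1}$ of a stabilizing controller belongs to $\cR(\theta)$, and $J_\theta(\cK)=\|H^{1/2}\Phi\|_2^2$; see~\cite{sls}. We use the small-gain argument in the following form. If $\Phi\in\cR(\theta)$ and $\|(\theta'-\theta)\Phi\|_\infty\leq1/2$, then
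\begin{equation}\label{equ:sg}
\Phi'=\Phi\,(I_n-(\theta'-\theta)\Phi)^{-1}\in\cR(\theta'),
\end{equation}
and $\|Y\Phi'\|_\infty\leq2\|Y\Phi\|_\infty$ for every matrix $Y$. If $\Phi$ is the response of a gain $K$ on $\theta$, then $K$ stabilizes $\theta'$ with response $\Phi'$.

Problem \eqref{prob:reg} minimizes an $\mathcal H_2$ norm, whereas \eqref{equ:sg} needs an $\mathcal H_\infty$ norm. Classical Hankel bounds~\cite{glover,boyddoyle} connect the two.

\begin{lemma}\label{lem:hankel}
Let $\theta$ be any plant, $\Phi\in\cR(\theta)$ and $M\succ0$. Then $\theta$ is stabilizable, and the response $\Phi_M$ of its LQR gain for the stage weight $M$ satisfies
$$
\|M^{1/2}\Phi_M\|_\infty\leq(2n+1)\|M^{1/2}\Phi\|_\infty .
$$
\end{lemma}
The proof is in Appendix~\ref{app:hankel}. For the true plant $\theta$, define
$$
\mu:=\inf_{\Phi\in\cR(\theta)}\|\Omega^{1/2}\Phi\|_\infty .
$$
Any fixed stabilizing gain shows that $\mu\leq C/s$. As we will see, $\mu$ is usually much smaller than $1/s$ when $s$ is small and $m\geq2$.

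\begin{lemma}\label{lem:det}
Let $s>0$ and $\gamma\in[0,1]$.
\begin{itemize}
\item[(a)] If $\sigma\Lambda\leq cs$, then $K_\gamma$ stabilizes $\theta$. Moreover, $\cE_\theta(K_0)\leq C(\sigma\Lambda/s)^2$.
\item[(b)] If $\gamma>0$ and $\sigma\Lambda^2\mu\leq c\sqrt\gamma$, then $K_\gamma$ stabilizes $\theta$ and $J_\theta(K_\gamma)\leq C\Lambda^2\mu^2$.
\end{itemize}
\end{lemma}
\begin{proof}
Since $\hat\theta-\theta=\sigma WD^\dagger$, every vector $z$ satisfies
\begin{equation}\label{equ:err}
\|(\hat\theta-\theta)z\|\leq\sigma\Lambda\|\Omega^{1/2}z\| .
\end{equation}
Let $M=H+\gamma\Omega$, and let $\hat\Phi$ denote the response of $K_\gamma$ on $\hat\theta$.

(a) A fixed response of $\theta$ and \eqref{equ:sg} give an element of $\cR(\hat\theta)$ of norm at most $C$. We have
$$
c(s^2+\gamma)\Omega\preceq M\preceq C(1+\gamma/s^2)I_d .
$$
By Lemma~\ref{lem:hankel}, $K_\gamma$ exists and $\|\Omega^{1/2}\hat\Phi\|_\infty\leq C/s$. Then \eqref{equ:err} and \eqref{equ:sg} show that it stabilizes $\theta$. The quadratic bound holds because $K^*(\cdot)$ is smooth near $\theta$, and $J_\theta$ is smooth near its minimizer; see also~\cite{mania}.

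(b) By \eqref{equ:err} and \eqref{equ:sg}, some $\Phi'\in\cR(\hat\theta)$ has $\|\Omega^{1/2}\Phi'\|_\infty\leq4\mu$. Since $\gamma\Omega\preceq M\preceq C\Lambda^2\Omega$, Lemma~\ref{lem:hankel} gives $\|M^{1/2}\hat\Phi\|_\infty\leq C\Lambda\mu$. Therefore
$$
\|(\theta-\hat\theta)\hat\Phi\|_\infty\leq C\sigma\Lambda^2\mu/\sqrt\gamma\leq1/2 .
$$
By \eqref{equ:sg}, $K_\gamma$ stabilizes $\theta$ at a cost of at most $4n\|M^{1/2}\hat\Phi\|_\infty^2$.
\end{proof}

\subsection{Avoiding a poorly excited direction}
Choose $\bar K$ such that $F=\theta L$, with $L=[\bar K;I_n]$, has $\rho(F)<1/4$. The same $\bar K$ serves for all nearby plants. Put $\bar\Phi=L(\lambda I_n-F)^{-1}$ and $\Xi=E_u^\top+\bar\Phi B$, so that $(\lambda E-\theta)\Xi=0$. For $v\in\Rn^d$ and $y=1/\lambda$, define the row vector
\begin{equation}\label{equ:g}
g_v(y)=v^\top\Xi(1/y)=(E_uv)^\top+y\,v^\top L(I_n-yF)^{-1}B .
\end{equation}
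By controllability, $g_v\equiv0$ only if $v=0$. Define
$$
b(v)=\inf\Big\{\max_{|y|\leq1}\|q(y)\|:~g_vq=1\Big\}\in(0,\infty],
$$
where $q$ ranges over the $\mathbb C^m$-valued functions analytic near the closed unit disc.

This B\'ezout constant bounds the price of avoiding $v$. Indeed, if $g_vq=1$, then $\Phi=\bar\Phi-\Xi qv^\top\bar\Phi$ lies in $\cR(\theta)$ and satisfies $v^\top\Phi=0$. Let $v_1$ be a unit left singular vector of $D$ for $s$. Since $b\geq c$ on the unit sphere, we obtain
\begin{equation}\label{equ:mub}
\mu\leq Cb(v_1)/s' .
\end{equation}
Replacing $q$ by $q/(g_{v'}q)$ also shows that
\begin{equation}\label{equ:lip}
|1/b(v)-1/b(v')|\leq C\|v-v'\| .
\end{equation}

\begin{lemma}[\textbf{Tail of the B\'ezout constant}]\label{lem:bezout}
For $t>0$,
$$
\vol\{v:\|v\|\leq3,~b(v)\geq t\}\leq C\min\{1,t^{1-m}\}.
$$
\end{lemma}
The proof is in Appendix~\ref{app:bezout}. In the worst case, B\'ezout solutions grow like the inverse \textit{square} of $\min\|g_v\|$~\cite{fricain}, and using that bound would halve the exponent. The lemma shows that the worst case is too rare to matter.

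Next we count the independent linear conditions that a poorly excited direction imposes on the data.

\begin{lemma}\label{lem:rank}
Fix $W$. For $v\neq0$, the affine map $\xi\mapsto v^\top D$ is onto $\Rn^T$. For linearly independent $v,v'$, the map $\xi\mapsto(v^\top D,v'^\top D)$ has rank at least $T+N$.
\end{lemma}
\begin{proof}
It suffices to treat one noise-free experiment, of length $\ell$. For large real $\lambda$, each column of $\lambda^k\Xi(\lambda)$ is a trajectory $z(k)$. So a linear relation among the functionals $v^\top z(k)$, $0\leq k<\ell$, gives $\beta(\lambda)g_v=0$ for a nonzero polynomial $\beta$. This is impossible, which proves the first claim.

Suppose that the functionals $v'^\top z(k)$ add nothing to the rank. Taking $k=0$ and $k=\ell-1$ gives $g_{v'}=\beta g_v$ and $\lambda^{\ell-1}g_{v'}=\tilde\beta g_v$, with polynomials $\beta,\tilde\beta$ of degree less than $\ell$. Then $\tilde\beta=\lambda^{\ell-1}\beta$, so $\beta$ is constant and $v'=\beta v$. This is a contradiction.
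\end{proof}

Set $\chi=\max\{1,N-d+3\}$. Define $\omega(t)=1$ for $0\leq t\leq1$, and for $t>1$ define
$$
\omega(t)=\begin{cases}t^{-\min\{\chi,m-1\}},&\chi\neq m-1,\\t^{1-m}(1+\log t),&\chi=m-1.\end{cases}
$$
For $t\geq1$, two cases matter most:
\begin{equation}\label{equ:omega}
\begin{aligned}
\omega(t)&=t^{1-m}&&\text{if $m=1$ or $N\geq n+2m-3$},\\
\omega(t)&\leq(1+\log t)/t&&\text{if $m\geq2$, for every $N$}.
\end{aligned}
\end{equation}

\begin{lemma}[\textbf{Tail of $\mu$}]\label{lem:main}
For $\varepsilon\in(0,\infty]$ and $t\geq0$,
$$
\Prob\{s\leq\varepsilon\Lambda^2,~\mu\Lambda^2\geq t\}\leq C\min\{\varepsilon,1/t\}^\nu\,\omega(t),
$$
where $\mu=\infty$ if $s=0$.
\end{lemma}
\begin{proof}
On the shell $\Lambda_0/2\leq\Lambda\leq\Lambda_0$, the density of $(\xi,W)$ is at most $Ce^{-c\Lambda_0^2}$. We may sum over dyadic $\Lambda_0\geq1$. So it suffices to prove the stated bound for the Lebesgue measure of
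$$
\mathcal F=\{(\xi,W):\Lambda\leq\Lambda_0,~s\leq\varepsilon,~\mu\geq t\},
$$
up to a factor $C\Lambda_0^C$, which we hide in the symbol $\lesssim$. Since $s\leq\Lambda_0$ and $\mu\leq C/s$, we may assume $\varepsilon\leq\min\{\Lambda_0,C/t\}$.

Let $\zeta$ be the smallest of the numbers $2^j\varepsilon$, $j\geq0$, that is at least $s'$. Then $\zeta\leq2\Lambda_0$. Split $\mathcal F$ into sets $\mathcal F_\zeta$ accordingly. On $\mathcal F_\zeta$ we have $b(v_1)\geq ct\zeta$. This follows from \eqref{equ:mub} if $j\geq1$, and from $t\zeta\leq C$ if $j=0$.

Fix a point of $\mathcal F_\zeta$. Let $v_1,v_2$ be orthonormal left singular vectors for $s,s'$, and write vectors as $a_1v_1+a_2v_2+v_\perp$. Define
\begin{align*}
V&=\{a_1\in[1,2],~|a_2|\leq\varepsilon/(2\zeta),~\|v_\perp\|\leq\varepsilon/\Lambda_0\},\\
V'&=\{|a_1|\leq1/2,~a_2\in[1,2],~\|v_\perp\|\leq\zeta/(2\Lambda_0)\}.
\end{align*}
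Then $\vol V\gtrsim\varepsilon^{d-1}/\zeta$ and $\vol V'\gtrsim\zeta^{d-2}$. For $v\in V$ and $v'\in V'$, we have
$$
\|v^\top D\|\leq4\varepsilon,\qquad\|v'^\top D\|\leq3\zeta,\qquad b(v)\geq ct\zeta .
$$
The last bound follows from \eqref{equ:lip} and $\varepsilon/\zeta\leq C/(t\zeta)$. Both vectors have norm at most $3$, and they span a parallelogram of area at least $3/4$.

Now fix $v,v'$ with these last two properties, and let the data vary over $\{\Lambda\leq\Lambda_0\}$. By Lemma~\ref{lem:rank} and compactness, the condition $\|v^\top D\|\leq4\varepsilon$ leaves volume $\lesssim\varepsilon^T$. Together with $\|v'^\top D\|\leq3\zeta$, it leaves volume $\lesssim\varepsilon^T\zeta^N$. Apply Fubini's theorem, first to the data and $v$, and then to the data and $(v,v')$. With Lemma~\ref{lem:bezout}, this gives
\begin{align*}
\vol(\mathcal F_\zeta)\,\varepsilon^{d-1}\zeta^{-1}&\lesssim\varepsilon^T\min\{1,(t\zeta)^{1-m}\},\\
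\vol(\mathcal F_\zeta)\,\varepsilon^{d-1}\zeta^{d-3}&\lesssim\varepsilon^T\zeta^N\min\{1,(t\zeta)^{1-m}\}.
\end{align*}
Hence $\vol(\mathcal F_\zeta)\lesssim\varepsilon^\nu\zeta^\chi\min\{1,(t\zeta)^{1-m}\}$. The sum over $\zeta=2^j\varepsilon\leq2\Lambda_0$ is $\lesssim\varepsilon^\nu\omega(t)$.
\end{proof}

\subsection{Failure probability and tail of the cost}

\begin{theorem}[\textbf{Upper bounds}]\label{thm:upper}
Let $\theta$ be controllable, $T\geq n+m$ and $N\geq1$. For all sufficiently small $\sigma$, the following hold.
\begin{itemize}
\item[(a)] $\Prob\{\hat K\text{ fails}\}\leq C\sigma^\nu\omega(1/\sigma)$.
\item[(b)] $\hat K=K_0$ outside an event of probability $Ch^\nu$, and
$$
\Prob\{\cE_\theta(\hat K)\geq\tau\}\leq C\begin{cases}h^\nu+(\sigma/\sqrt\tau)^\nu,&0<\tau\leq1,\\h^\nu\omega(\sqrt\tau)+\sigma^\nu\omega(1/\sigma),&1\leq\tau<\infty.\end{cases}
$$
\item[(c)] For every deterministic $\gamma\in[0,1]$,
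$$
\Prob\{K_\gamma\text{ fails}\}\leq C\sigma^\nu\omega(\sqrt\gamma/\sigma).
$$
\end{itemize}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:det}, the failure of $K_\gamma$ requires both $s\leq C\sigma\Lambda$ and $\mu\Lambda^2\geq c\sqrt\gamma/\sigma$. Lemma~\ref{lem:main} then gives (c).

The event $\mathcal B=\{\Lambda>c\log(1/\sigma)\}$ has probability at most $C\sigma^T\leq C\sigma^\nu\omega(1/\sigma)$. If $s>h$ and $\mathcal B$ does not occur, then Lemma~\ref{lem:det}(a) applies and $\cE_\theta(\hat K)\leq C_1$ for a constant $C_1$. So the failure of $\hat K$ implies $\mathcal B$ or the failure of $K_1$. This proves (a).

Lemma~\ref{lem:main} with $t=0$ gives $\Prob\{s\leq h\}\leq Ch^\nu$. For $\tau\leq1$, the event $\cE_\theta(\hat K)\geq\tau$ implies $s\leq h$ or $s\leq C\sigma\Lambda/\sqrt\tau$. This gives the first case of (b), and also the second for $1\leq\tau\leq C_1$. For $\tau>C_1$, Lemma~\ref{lem:det}(b) shows that the event is contained in
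$$
\mathcal B\cup\{\mu\Lambda^2\geq c/\sigma\}\cup\{s\leq h,~\mu\Lambda\geq c\sqrt\tau\}.
$$
Applying Lemma~\ref{lem:main} to the last two sets finishes the proof.
\end{proof}

\section{Fundamental limits}\label{sec:lower}
The lower bounds come from pairs of plants that fit the same data but admit no good common controller. Two-point arguments of this kind appear in~\cite{hard,zeng}. A single pair would only give the order $\sigma^T$ here. To obtain the correct exponent, we average over a continuum of pairs.

\subsection{Conflicting plants and nearly singular data}
We start with a quantitative form of the parity obstruction to simultaneous stabilization~\cite{vidyasagar}.

\begin{lemma}\label{lem:parity}
Let $Z$ belong to a fixed compact set of real $n\times n$ matrices with negative determinant. Suppose that, for some $\lambda\in[3/2,5/2]$,
$$
\|(\lambda E-\theta')-Z(\lambda E-\theta)\|\leq\delta .
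$$
Then a controller that stabilizes both $\theta$ and $\theta'$ has cost at least $c\delta^{-2}$ on each. If $\delta=0$, there is no such controller.
\end{lemma}
\begin{proof}
Let $\Phi,\Phi'$ be the two responses. The function $Y=(\lambda E-\theta')\Phi=I_n-(\theta'-\theta)\Phi$ has the inverse $(\lambda E-\theta)\Phi'$. Both are real and continuous on $[1,\infty)$, and $Y(\infty)=I_n$. So $\det Y>0$ there, and at the given $\lambda$,
$$
c\leq\|Y(\lambda)-Z\|\leq\delta\|\Phi(\lambda)\|\leq C\delta\|\Phi\|_2 .
$$
The last step is the Cauchy--Schwarz inequality. For $\theta'$, exchange the plants and use $Z^{-1}$.
\end{proof}

\begin{lemma}\label{lem:singular}
Let $\theta_0$ be controllable, let $v_0$ be a unit vector with $E_uv_0\neq0$, and let $a_0\in\Rn^n$ and $\kappa>0$. There are $\varrho,c,C>0$ with the following property. Suppose that $\|\theta-\theta_0\|\leq\varrho$, $\|v-v_0\|\leq\varrho$ and $\sigma\leq\varepsilon\leq\varrho$. Then, with probability at least $c\varepsilon^T$ under $\theta$,
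\begin{gather*}
\|v^\top D\|\leq2\varepsilon,\quad s\geq\varepsilon/2,\quad s'\geq c,\quad\|W\|\leq C,\\
\hat\theta-\theta=(\sigma/\varepsilon)av^\top+\Delta,\quad\|a-a_0\|\leq\kappa,\quad\|\Delta\|\leq\kappa\sigma,
\end{gather*}
for some $a$ and $\Delta$.
\end{lemma}
\begin{proof}
We first build a noise-free trajectory of $\theta_0$ whose samples span the hyperplane $v_0^\perp$, by the greedy argument of~\cite{online}. This hyperplane consists of the points with $u=K'x+\tilde u$ and $\tilde u\perp E_uv_0$, for a suitable $K'$. Start at $x(0)=BE_uv_0$. At time $k$, try to choose $z(k)\in v_0^\perp$ outside $\mathcal Z=\operatorname{span}\{z(0),\dots,z(k-1)\}$.

If this is impossible, then $\mathcal Z=\{z\in v_0^\perp:Ez\in\mathcal X\}$, where $\mathcal X=E\mathcal Z$ contains $x(0),\dots,x(k)$. Hence $\theta_0\mathcal Z\subseteq\mathcal X$. So $\mathcal X$ is invariant under $A+BK'$, and it contains every $B\tilde u$ as well as $BE_uv_0$. By controllability, $\mathcal X=\Rn^n$ and $\mathcal Z=v_0^\perp$. Thus $d-1$ samples suffice. Continue inside $v_0^\perp$ up to length $T$, and cut the trajectory into $N$ experiments. This gives $\xi_0$ whose noise-free data matrix $D_0$ has rank $d-1$ and satisfies $v_0^\top D_0=0$.

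Choose a unit vector $\phi\in\ker D_0$ and a matrix $V_0$ whose columns are an orthonormal basis of $v_0^\perp$. For small $\kappa'>0$, consider the event
$$
\|\xi-\xi_0\|\leq\kappa',~~\|W-a_0\phi^\top\|\leq\kappa',~~\|v^\top D-\varepsilon\phi^\top\|\leq\kappa'\varepsilon .
$$
At $\xi=\xi_0$ we have $\|v^\top D\|\leq C\varrho$. By Lemma~\ref{lem:rank}, the event therefore has probability at least $c\varepsilon^T$ once $\varrho$ is small relative to $\kappa'$.

On this event, $D$ is close to $D_0$, and $\tilde D=[v^\top D/\varepsilon;V_0^\top D]$ is close to $\tilde D_0=[\phi^\top;V_0^\top D_0]$. The latter has full row rank, and the first column of $\tilde D_0^\dagger$ is $\phi$. Also $\phi^\top\tilde D_0^\dagger=[1~~0]$, so $W\tilde D^\dagger$ is close to $[a_0~~0]$. All claims now follow from $D^\dagger=\tilde D^\dagger[v^\top/\varepsilon;V_0^\top]$ and $\hat\theta-\theta=\sigma WD^\dagger$.
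\end{proof}

We next construct the directions that cannot be avoided. Fix a controllable $\theta_0=[B~~A]$, and choose $\eta_0\in\Rn^n$ such that
$$
B^\top\eta_0\neq0,\qquad E^\top\eta_0\notin\operatorname{im}(2E-\theta_0)^\top .
$$
Each condition excludes a subspace of dimension at most $n-\operatorname{rank}B<n$. Scale $\eta_0$ so that $v_0=(2E-\theta_0)^\top\eta_0$ is a unit vector. Note that $E_uv_0\neq0$. Choose $a_0$ with $\eta_0^\top a_0>1$ such that
\begin{equation}\label{equ:theta1}
\theta_1:=\theta_0+a_0v_0^\top
\end{equation}
is controllable and its input matrix has rank at least $\operatorname{rank}B$. These last two requirements hold at $a_0=0$, and hence for almost every $a_0$.

For $\delta\geq0$, let $\pi_\delta$ be the law of $p=(\eta,\lambda,e)$, where $(\eta,\lambda)$ is uniform on a small ball around $(\eta_0,2)$. The vector $e\in\Rn^d$ is independent of them, and is uniform on the ball of radius $\delta$ around $0$. Put
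$$
v(\theta,p)=(\lambda E-\theta)^\top\eta+e .
$$

\begin{lemma}\label{lem:mult}
Let $\theta$ be close to $\theta_0$ or to $\theta_1$, let $\delta\leq1$, and let $D$ be a fixed matrix with $s'\geq c$. Then
$$
\pi_\delta\{\|v(\theta,p)^\top D\|\leq C\sigma\}\leq C'\sigma^{d-1}\max\{\delta,\sigma\}^{1-m}.
$$
\end{lemma}
\begin{proof}
The matrices $2E-\theta_0$ and $2E-\theta_1=(I_n-a_0\eta_0^\top)(2E-\theta_0)$ have rank $n$ and the same row space. By the choice of $\eta_0$, the map $(\eta,\lambda)\mapsto(\lambda E-\theta)^\top\eta$ is therefore bi-Lipschitz on the small ball, uniformly in $\theta$.

The event places $v(\theta,p)$ within $C\sigma$ of the line spanned by $v_1$. Then $(\lambda E-\theta)^\top\eta$ lies within $C\max\{\delta,\sigma\}$ of that line. Covering a bounded part of the line by balls of this radius shows that this has probability at most $C\max\{\delta,\sigma\}^n$. If $\delta>\sigma$, then $e$ must also fall in a tube of conditional probability at most $C(\sigma/\delta)^{d-1}$. Multiplying the bounds proves the claim.
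\end{proof}

\subsection{A lower bound for every design}

\begin{theorem}[\textbf{Minimax lower bound}]\label{thm:lower}
Let $T\geq n+m$ and $N\geq1$. Let $\theta_0$ be controllable, let $\theta_1$ be as in \eqref{equ:theta1}, and let $\cU$ be any neighborhood of $\{\theta_0,\theta_1\}$ consisting of controllable plants. For all sufficiently small $\sigma$, every design $\cK$ satisfies
$$
\sup_{\theta\in\cU}\Prob_\theta\{\cE_\theta(\cK)\geq\tau\}\geq c\begin{cases}\min\{1,\sigma/\sqrt\tau\}^\nu,&0<\tau\leq1,\\\sigma^\nu\max\{\tau^{-1/2},\sigma\}^{m-1},&1\leq\tau\leq\infty.\end{cases}
$$
In particular, its worst-case failure probability is at least $c\sigma^{T-n}$. The constant $c$ does not depend on the design.
\end{theorem}
\begin{proof}
We may assume that $\cU$ is a union of two small closed balls. Write $\mathcal B_\theta=\{\cE_\theta(\cK)\geq\tau\}$. Under $\theta$, the data $(\xi,X_+)$ have the density
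$$
f_\theta\propto\exp\big(-\|\xi\|^2/2-\|X_+-\theta D\|_F^2/(2\sigma^2)\big),
$$
with a normalization that does not depend on $\theta$.

Let $\theta,v,\varepsilon$ be as in Lemma~\ref{lem:singular}, and let $\theta'=\theta+av^\top$ with $\|a\|\leq C\sigma/\varepsilon$. Put $\cG_v=\{s'\geq c,~\|v^\top D\|\leq2\varepsilon\}$. On the event of that lemma, $\|av^\top D\|\leq C\sigma$ and $\|W\|\leq C$, so $f_{\theta'}\geq cf_\theta$. Suppose that no controller has excess cost below $\tau$ on both plants. Then
\begin{equation}\label{equ:two}
\Prob_\theta(\cG_v\cap\mathcal B_\theta)+\Prob_{\theta'}(\cG_v\cap\mathcal B_{\theta'})\geq c\varepsilon^T .
\end{equation}

\textit{Case $1\leq\tau\leq\infty$.} Take $\varepsilon=\sigma$ and $\delta=\kappa_1\tau^{-1/2}$, where $\kappa_1$ is a small constant. For $p$ in the support of $\pi_\delta$, let $v=v(\theta,p)$ and $\theta'=\theta+a_0v^\top$. Then
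$$
\lambda E-\theta'=(I_n-a_0\eta^\top)(\lambda E-\theta)-a_0e^\top,
$$
and $\det(I_n-a_0\eta^\top)=1-\eta^\top a_0\leq-c$. The optimal cost is bounded on $\cU$. So, for small $\kappa_1$, Lemma~\ref{lem:parity} shows that \eqref{equ:two} applies.

Integrate \eqref{equ:two} against $\pi_\delta$, and over $\theta$ in a ball around $\theta_0$ so small that $\theta,\theta'\in\cU$. In the second term, change variables from $\theta$ to $\theta'$ for each fixed $p$. This map is affine, and its Jacobian $|1-\eta^\top a_0|^d$ is bounded above and below. Moreover,
$$
v(\theta',p)=(1-\eta^\top a_0)\,v(\theta,p).
$$
Hence, in both terms, we can fix the plant and the data and integrate over $p$ by Lemma~\ref{lem:mult}. This gives
$$
\sigma^{d-1}\max\{\delta,\sigma\}^{1-m}\int_{\cU}\Prob_\theta(\mathcal B_\theta)\,d\theta\geq c\sigma^T,
$$
which is the claim.

\textit{Case $\tau\leq1$.} By monotonicity and the first case, we may assume that $\tau$ is below a small constant. We first check that the derivative of $K^*$ at $\theta_0$ is nonzero. Let $P$ be the Riccati solution, $S=R+B^\top PB$, $L_*=[K^*;I_n]$ and $F_*=\theta_0L_*$. Differentiating the optimality conditions in a direction $\Delta=[\Delta_B~~\Delta_A]$ gives
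\begin{align*}
-S\dot K&=\Delta_B^\top PF_*+B^\top P\Delta L_*+B^\top\dot PF_*,\\
\dot P&=F_*^\top\dot PF_*+(\Delta L_*)^\top PF_*+F_*^\top P\Delta L_* .
\end{align*}
If $F_*\neq0$, some $\Delta=\Delta_B[I_m~~{-K^*}]$ gives $\dot K\neq0$. If $F_*=0$, any $\Delta$ with $B^\top P\Delta L_*\neq0$ does. Rank-one matrices $\bar a\bar v^\top$ with $\|\bar v\|=1$ and $E_u\bar v\neq0$ span all directions, so one of them has $\dot K\neq0$.

Let $v$ be uniform on a small ball around $\bar v$, and let $\theta'=\theta+t\bar av^\top$ with $t=C_2\sqrt\tau\leq1$. Then $\|K^*(\theta')-K^*(\theta)\|\geq ct$. Completing the square and keeping only time $0$ gives
$$
\cE_\theta(\cK)\geq c\|\cK(\infty)-K^*(\theta)\|^2,
$$
and likewise for $\theta'$. So for large $C_2$, \eqref{equ:two} applies with $\varepsilon=\min\{\varrho,\sigma/t\}$, using Lemma~\ref{lem:singular} at $\bar v$. For fixed data, the set of $v$ for which $\cG_v$ occurs has measure at most $C\varepsilon^{d-1}$. Integrating as before gives $\int_\cU\Prob_\theta(\mathcal B_\theta)\,d\theta\geq c\varepsilon^\nu$.
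\end{proof}

Suppose that the input matrix of $\theta_0$ has full rank, and that $\cU$ is a union of two small closed balls around $\theta_0$ and $\theta_1$. Then the constants of Theorem~\ref{thm:upper} are uniform on $\cU$. Theorems~\ref{thm:upper} and~\ref{thm:lower} now give the following.

\begin{corollary}[\textbf{Optimal tail exponent}]\label{cor:curve}
Let $\cU$ be as just described and $T\geq n+m$. Assume $m\leq2$ or $N\geq n+2m-3$. For every $r\leq1$, as $\sigma\to0$,
$$
\inf_{\cK}\sup_{\theta\in\cU}\Prob_\theta\{\cE_\theta(\cK)\geq\sigma^{2r}\}=\sigma^{\mathsf e(r)+o(1)},
$$
where the infimum is over all designs and
$$
\mathsf e(r)=\begin{cases}(1-r)(T-n-m+1),&0\leq r\leq1,\\T-n-m+1+(m-1)|r|,&-1\leq r\leq0,\\T-n,&r\leq-1.\end{cases}
$$
The switched design attains this exponent for all $r$ at once.
\end{corollary}

\subsection{The price of certainty equivalence}
The next bound holds at every single plant. It shows that a design can be more reliable than CE only if it is sometimes willing to pay a large cost on its own fitted model.

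\begin{theorem}[\textbf{Nominal cost versus reliability}]\label{thm:ce}
Let $T\geq n+m$, $N\geq1$ and $1\leq\Psi(\sigma)\leq\sigma^{-2}$. Suppose that a design $\cK$ has the following property: for every compact set of controllable plants, there is a constant $C$ such that
$$
J_{\hat\theta}(\cK)\leq C\Psi(\sigma)
$$
whenever $\hat\theta$ is in that set and $s\geq\sigma/2$. Then, at every controllable plant and for all sufficiently small $\sigma$,
$$
\Prob\{\cK\text{ fails}\}\geq c\,\sigma^\nu\,\Psi(\sigma)^{-(m-1)/2}.
$$
\end{theorem}
\begin{proof}
Call the plant $\theta_0$. Fix a closed ball of controllable plants around $\theta_1$, and let $C_3$ be the constant of the hypothesis for this ball. Apply Lemma~\ref{lem:singular} with $\varepsilon=\sigma$, a small $\kappa$, and $v=v(\theta_0,p)$. Here $p$ is in the support of $\pi_\delta$, with $\delta=\kappa_1\Psi^{-1/2}$ and $\kappa_1\leq\kappa$. We take $\kappa_1$ and the ball of $(\eta,\lambda)$ so small that $\|v-v_0\|\leq\varrho$.

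On the event of that lemma, $\hat\theta$ lies in the fixed ball and $s\geq\sigma/2$. Since $\sigma\leq\Psi^{-1/2}$, we also have
$$
\|(\lambda E-\hat\theta)-(I_n-a\eta^\top)(\lambda E-\theta_0)\|\leq C\kappa\Psi^{-1/2},
$$
with $C$ independent of $\kappa$. If $\cK$ stabilized $\theta_0$, Lemma~\ref{lem:parity} would give $J_{\hat\theta}(\cK)\geq c\kappa^{-2}\Psi$. This exceeds $C_3\Psi$ for small $\kappa$. So $\cK$ fails on that event, and
$$
\Prob(\cG_v\cap\{\cK\text{ fails}\})\geq c\sigma^T .
$$
Integrate against $\pi_\delta$ and apply Lemma~\ref{lem:mult}.
\end{proof}

The choice $\Psi=1$ covers CE. It also covers every static or dynamic rule that is applied to $\hat\theta$ and has locally bounded nominal cost, whatever criterion it optimizes. For $K_\gamma$, comparison with $K^*(\hat\theta)$ in \eqref{prob:reg} gives
$$
J_{\hat\theta}(K_\gamma)\leq(1+C\gamma/s^2)J^*_{\hat\theta}.
$$
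So we can take $\Psi=\max\{1,\gamma/\sigma^2\}$ for $K_\gamma$, and $\Psi=\sigma^{-2}$ for $\hat K$. Combining this with Theorem~\ref{thm:upper} and \eqref{equ:omega} gives the exact orders.

\begin{corollary}[\textbf{Exact failure orders}]\label{cor:orders}
Let the plant be controllable, $T\geq n+m$, and $\sigma$ sufficiently small. For every $N$,
$$
\Prob\{K_0\text{ fails}\}\asymp\sigma^{T-n-m+1}.
$$
If $m\geq2$, then for every $N$,
$$
\Prob\{\hat K\text{ fails}\}\leq C\sigma\log(1/\sigma)\,\Prob\{K_0\text{ fails}\}.
$$
If $m=1$ or $N\geq n+2m-3$, then for deterministic $\gamma\in[\sigma^2,1]$,
$$
\Prob\{\hat K\text{ fails}\}\asymp\sigma^{T-n},\qquad\Prob\{K_\gamma\text{ fails}\}\asymp\frac{\sigma^{T-n}}{\gamma^{(m-1)/2}} .
$$
\end{corollary}

For $m=1$, CE already has the optimal order. For $m\geq2$, consider the natural weight $\gamma=\sigma^2$, for which $\gamma\Omega$ is the usual covariance matrix of a row of $\hat\theta$. It gives no better order than CE. By Theorem~\ref{thm:ce}, every deterministic weight that vanishes with the noise misses the order $\sigma^{T-n}$. In this sense, the trade-off described in~\cite{deepo} is real for weights chosen in advance. Letting the weight depend on the data removes it at the level of exponents.

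\section{Examples}\label{sec:ex}
The examples here are analytical, and we report no simulations.

\subsection{One state and several inputs}
Let $n=1$ and $m\geq2$, so that $B$ is a nonzero row vector. Suppose that only the direction $v=[v_u;v_x]$ is poorly excited. If $v_u$ is not parallel to $B^\top$, the equations
$$
A+BK=0,\qquad v_u^\top K+v_x=0
$$
have a solution $K$. This deadbeat gain never moves the plant along $v$, so the large estimation error in that direction is harmless. The equations become ill-conditioned only near the plane $\{v_u\parallel B^\top\}$, which has codimension $m-1$. This accounts for the extra factor $\sigma^{m-1}$. CE has no reason to satisfy the second equation.

\subsection{Exponents for independent samples}
For $N=T$, Corollary~\ref{cor:orders} gives the following orders at every controllable plant of the stated size.
\begin{center}
\begin{tabular}{ccccc}
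\hline
$n$&$m$&$T$&CE&Switched DeePO\\
\hline
$4$&$2$&$10$&$\sigma^{5}$&$\sigma^{6}$\\
$3$&$3$&$6$&$\sigma$&$\sigma^{3}$\\
$10$&$10$&$30$&$\sigma^{11}$&$\sigma^{20}$\\
\hline
\end{tabular}
\end{center}
The first row has the dimensions of the example in~\cite{deepo}. The second uses the smallest batch that can satisfy the rank condition.

\section{Conclusion}\label{sec:conc}
For a fixed batch of Gaussian experiments and small noise, the robustness regularizer of DeePO makes multi-input LQR design more reliable than CE by a power of the noise level. When $N\geq n+2m-3$, switching it on for poorly conditioned data gives the minimax failure order $\sigma^{T-n}$ and the minimax exponent of the whole cost tail among designs of LTI controllers.

Our constants depend on the plant and on $T$, and they may be large. The polynomial rates also reflect random excitation, since experiments designed to keep $s$ away from zero make failure much rarer. Two cases remain open: whether the exponent $T-n$ is attained for $m\geq3$ from few experiments, in particular from one trajectory, and whether it is attained when $n<T<n+m$.

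\begin{appendices}
\section{Proof of Lemma~\ref{lem:hankel}}\label{app:hankel}
Stabilizability follows from the Hautus test. Let $K$ be the LQR gain and $P$ the Riccati solution. In this appendix, $L=[K;I_n]$, $F=\theta L$ and $S=E_uME_u^\top+B^\top PB$. Then
$$
P=L^\top ML+F^\top PF,\qquad E_uML+B^\top PF=0 .
$$
Put $\Theta=M^{1/2}(E_u^\top+\Phi_MB)S^{-1/2}$. Substituting these identities gives, on $|\lambda|=1$,
$$
\Theta^*\Theta=I_m,\qquad\Gamma:=\Theta^*M^{1/2}\Phi_M=\sum_{k\geq0}\Gamma_k\lambda^k,
$$
where $\Gamma_k=S^{-1/2}B^\top(F^\top)^kP$. Every $\Phi\in\cR(\theta)$ satisfies
$$
M^{1/2}\Phi=M^{1/2}\Phi_M+\Theta q,\qquad q=S^{1/2}[I_m~~{-K}]\Phi,
$$
and $q$ contains only negative powers of $\lambda$.

Let $\beta=\|M^{1/2}\Phi\|_\infty$. The Hankel matrix $[\Gamma_{i+j}]_{i,j\geq0}$ is a submatrix of the operator of multiplication by $\Gamma+q=\Theta^*M^{1/2}\Phi$. So its norm is at most $\beta$. Its rank is at most $n$, so its trace norm is at most $n\beta$. Along any block diagonal, the norms of the blocks sum to at most the trace norm. The main diagonal and the first superdiagonal together contain every $\Gamma_k$, and hence $\|\Gamma\|_\infty\leq2n\beta$. The lemma follows from
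$$
M^{1/2}\Phi_M=\Theta\Gamma+(I_d-\Theta\Theta^*)M^{1/2}\Phi .
$$

\section{Proof of Lemma~\ref{lem:bezout}}\label{app:bezout}
We may assume $t\geq1$. Use the coordinates $v_u=E_uv$ and $\bar v=L^\top v$, which preserve volume and stay bounded. By \eqref{equ:g},
$$
g(y):=g_v(y)=v_u^\top+y\,\bar v^\top(I_n-yF)^{-1}B .
$$
Rotate the inputs so that $B=[B_1~~0]$, where $B_1$ has full column rank $m_0$. The last $m-m_0$ entries of $g$ are constant coordinates of $v_u$. If $b(v)\geq t$, each of them is at most $1/t$ in modulus, and the first $m_0$ entries have B\'ezout constant at least $t$. So it suffices to treat $m_0=m$. The case $m=1$ is trivial, and we assume $m\geq2$. The functions $g$ and $g'$ are uniformly bounded on $|y|\leq3$. Let $\mathbb D=\{|y|\leq2\}$, and let $dA$ be area measure.

\textit{Step 1: an integral bound.} We claim that if $g$ has no zero on $\mathbb D$, then
\begin{equation}\label{equ:wolff}
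b(v)\leq C\int_{\mathbb D}\Big(\frac1{\|g\|}+\frac{\|g'\|}{\|g\|^3}\Big)dA .
\end{equation}
We use the $\bar\partial$-construction from the H\"ormander--Wolff approach to the corona theorem~\cite[Ch.~VIII]{garnett}. Let $\varphi=g^*/\|g\|^2$, so that $g\varphi=1$ and $g\,\bar\partial\varphi=0$. The antisymmetric matrix
$$
Y=(\bar\partial\varphi)\varphi^\top-\varphi(\bar\partial\varphi)^\top
$$
satisfies $Yg^\top=\bar\partial\varphi$ and $\|Y\|\leq C\|g'\|/\|g\|^3$. Let $\tilde Y$ be the Cauchy transform of $Y$ restricted to $\mathbb D$. It is antisymmetric, it solves $\bar\partial\tilde Y=Y$ inside $\mathbb D$, and $\|\tilde Y\|_{L^1(\mathbb D)}\leq C\|Y\|_{L^1(\mathbb D)}$. Then $q=\varphi-\tilde Yg^\top$ is analytic inside $\mathbb D$ and satisfies $gq=1$. The mean value property bounds $q$ on the unit disc by $C\|q\|_{L^1(\mathbb D)}$, which proves \eqref{equ:wolff}.

\textit{Step 2: a small-ball estimate.} For $|y|\leq3$,
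\begin{align*}
g'(y)&=\bar v^\top(I_n-yF)^{-2}B,\\
\operatorname{Im}g(y)&=(\operatorname{Im}y)\,\bar v^\top(I_n-yF)^{-1}(I_n-\bar yF)^{-1}B .
\end{align*}
The two $n\times m$ matrices multiplying $\bar v^\top$ have $m$ singular values bounded below. The same is true of the real-linear maps of $\bar v$ that they define, because $\operatorname{Re}(ZZ^*)\succeq ZZ^*/2$ for every complex matrix $Z$. For fixed $\bar v$, the vector $\operatorname{Re}g(y)$ is a translate of $v_u^\top$. Hence
$$
\vol\{v:\|g(y)\|\leq\delta,~\|g'(y)\|\leq\delta'\}\leq C\delta^m\min\Big\{\delta',\frac{\delta}{|\operatorname{Im}y|}\Big\}^m ,
$$
where $v$ is restricted to the bounded set. Integrating over $y$ and using $m\geq2$ gives
\begin{equation}\label{equ:area}
\int\operatorname{Area}\{|y|\leq3:\|g\|\leq\delta,~\|g'\|\leq\delta'\}\,dv\leq C\delta^{m+1}\delta'^{\,m-1}.
\end{equation}

\textit{Step 3: near-common zeros.} If $\min_{\mathbb D}\|g\|\leq1/t$, then $\|g\|\leq C/t$ on a disc of radius $1/t$ contained in $\{|y|\leq3\}$. By \eqref{equ:area} with $\delta=C/t$ and $\delta'=C$, the set of such $v$ has volume at most $Ct^2t^{-m-1}=Ct^{1-m}$.

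\textit{Step 4: the remaining $v$.} Now suppose $\min_{\mathbb D}\|g\|>1/t$. The first term in \eqref{equ:wolff} contributes at most $Ct$. For $j\geq0$, put
$$
\delta_j=2^j/t,\qquad\delta_j'=2^{-j(1-1/m)},
$$
and let $\mathbb D_j=\{y\in\mathbb D:\delta_j<\|g\|\leq2\delta_j\}$. Each entry of $g$ is rational of degree at most $n$. Unless it is constant, it takes each value at most $n$ times. The area formula therefore gives $\int_{\mathbb D_j}\|g'\|^2dA\leq C\delta_j^2$. So the part of $\mathbb D_j$ where $\|g'\|>\delta_j'$ contributes to the second term of \eqref{equ:wolff} at most
$$
C\delta_j^{-3}(\delta_j')^{-1}\delta_j^2=Ct\,2^{-j/m}.
$$
These contributions sum to at most $Ct$.

Let $I(v)$ be the total contribution of the parts where $\|g'\|\leq\delta_j'$. By \eqref{equ:area},
$$
\int I(v)\,dv\leq C\sum_{j\geq0}\delta_j^{m-2}(\delta_j')^{m}=Ct^{2-m}\sum_{j\geq0}2^{-j}.
$$
By Markov's inequality, $I(v)\leq t$ outside a set of volume $Ct^{1-m}$. Together with Step 3, this shows that $b(v)\leq Ct$ outside a set of volume $Ct^{1-m}$. Rescaling $t$ proves the lemma.
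\end{appendices}

\end{document}
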